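\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ustar}{u_\star}
\newcommand{\vstar}{v_\star}
\newcommand{\Xstar}{X_\star}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Randomly Initialized Alternating Least Squares: A Short Proof from Restricted Isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee and St\"oger showed that Alternating Least Squares (ALS), started at a random point, recovers a rank-one $n\times n$ matrix from $O(n\log^4 n)$ Gaussian measurements, and that it reaches accuracy $\varepsilon$ within $O(\log(n/\varepsilon)/\log\log n)$ iterations.
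We give a short, self-contained proof of their theorem.
After a rescaling, each least-squares step is a step of the power method plus a map with a small global Lipschitz constant.
This forces the slow initializations to meet every line parallel to the signal in a very short set, which a random point is unlikely to hit.
The argument needs neither auxiliary measurement operators nor a division into phases.
It uses the measurements only through the restricted isometry property, and so it also gives convergence in $O(\log(n/\varepsilon))$ iterations from $O(n)$ measurements.
\end{abstract}

\section{Introduction}

\subsection{Alternating minimization and rank-one matrix recovery}

Let an unknown matrix $\Xstar\in\R^{n_1\times n_2}$ of low rank be observed through its inner products
\[
\ip{A_i,\Xstar}_F=\mathrm{Tr}(A_i^\top\Xstar),\qquad 1\le i\le m,
\]
with known matrices $A_1,\dots,A_m$.
Alternating Least Squares (ALS) \cite{haldar} writes the estimate of $\Xstar$ as a product of two factors and fits one factor at a time to the data.
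Under the restricted isometry property (RIP), it converges linearly from a spectral initialization \cite{jain}.

A random initialization is harder to analyze.
Its overlap with the signal is only about $n_2^{-1/2}$, which is far below the error that the RIP permits in one step.
Lee and St\"oger \cite{LS} dealt with this for rank-one $\Xstar$ and Gaussian $A_i$.
They run ALS a second time with one row and one column of every $A_i$ resampled, and show by induction that the two runs remain close.
The resulting near-independence makes the overlap grow until a local analysis applies.
Their proof takes fourteen lemmas and two propositions.\footnote{All references to the contents and numbering of \cite{LS} are to the arXiv version.}

\subsection{Our contribution}

We prove the theorem of \cite{LS} from the RIP alone, in three steps.
\begin{enumerate}
\item A rescaled least-squares step differs from the linear map $v\mapsto\Xstar v$ by a map whose Lipschitz constant is small on the whole space (Lemma~\ref{lem:lip}).
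\item Hence the component orthogonal to the signal decays quickly from \emph{every} initialization, whereas two initializations that differ along the signal can approach each other only slowly (Lemma~\ref{lem:cone}).
\item On each line parallel to the signal, the slow initializations therefore lie in a short interval, and a short interval has small Gaussian measure (Section~\ref{sec:random}).
\end{enumerate}
The only outside facts we use are a $\chi^2$ tail bound and the size of a net of the sphere. Both serve to verify the RIP.
The same proof removes the logarithmic factors from the sample size, which answers a question in \cite[Section~8]{LS}.

\section{Problem formulation}

Let $\Xstar=\ustar\vstar^\top$ with nonzero $\ustar\in\R^{n_1}$ and $\vstar\in\R^{n_2}$, and write $n:=\max(n_1,n_2)$.
The measurement operator and the data are
\begin{equation}\label{eq:A}
\cA(X):=\Big(\tfrac{1}{\sqrt m}\ip{A_i,X}_F\Big)_{i=1}^m,\qquad y:=\cA(\Xstar).
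\end{equation}
We call $\cA$ \emph{Gaussian} if all entries of $A_1,\dots,A_m$ are independent $\mathcal N(0,1)$ variables.
The method under study is Algorithm~\ref{alg:als}, which reuses the same data in every step.
Errors are measured by the angle $\angle(a,b)\in[0,\pi/2]$ between the lines spanned by $a$ and $b$.

\medskip
\begin{algorithm}[H]
\caption{Alternating Least Squares}\label{alg:als}
\DontPrintSemicolon
\KwIn{$\cA$, $y$, and a unit vector $v_0\in\R^{n_2}$}
\For{$t=0,1,2,\dots$}{
$u_{t+1/2}=\argmin_u\norm{y-\cA(uv_t^\top)}^2$,\qquad $u_{t+1}=u_{t+1/2}/\norm{u_{t+1/2}}$\;
$v_{t+1/2}=\argmin_v\norm{y-\cA(u_{t+1}v^\top)}^2$,\qquad $v_{t+1}=v_{t+1/2}/\norm{v_{t+1/2}}$\;
}
\end{algorithm}

\section{Main result}

The following is \cite[Theorem~1]{LS}, with the failure probability $O(\min(n_1,n_2)^{-1})$ replaced by the explicit bound $2/n_2$.
The condition $n_2\ge3$, implicit there, says that $\log\log n_2$ is positive.

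\begin{theorem}[Convergence of ALS]\label{thm:main}
There is an absolute constant $C$ with the following property.
Let $n_2\ge3$, let $\cA$ be Gaussian with
\begin{equation}\label{eq:m}
m\ge C\max(n_1,n_2)\log^4n_2,
\end{equation}
and let $v_0$ be uniform on the unit sphere and independent of $\cA$.
Then, with probability at least $1-2/n_2$, the iterates of Algorithm~\ref{alg:als} obey
\begin{equation}\label{eq:accuracy}
\max\{\sin\angle(u_t,\ustar),\ \sin\angle(v_t,\vstar)\}\le\varepsilon
\end{equation}
simultaneously for all $\varepsilon>0$ and all positive integers
\begin{equation}\label{eq:t}
t\ge C\,\frac{\log n_2+\log(1/\varepsilon)}{\log\log n_2}.
\end{equation}
\end{theorem}

We derive the theorem from a statement about a fixed operator.
Put $\cE:=\cA^*\cA-\Id$, and let $\norm{\cdot}$ denote the Euclidean norm of a vector and the spectral norm of a matrix.
Our only assumption on $\cA$ is
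\begin{equation}\label{eq:rip}
\norm{\cE(ab^\top)}\le\delta\norm a\norm b\qquad\text{for all }a\in\R^{n_1},\ b\in\R^{n_2}.
\end{equation}
By polarization (see Appendix~\ref{app:rip}), this follows from the rank-two RIP with constant $\delta$, that is, from $\big|\norm{\cA(Z)}^2-\norm Z_F^2\big|\le\delta\norm Z_F^2$ for all $Z$ of rank at most two.

\begin{proposition}\label{prop:main}
Let $\cA$ be any operator satisfying \eqref{eq:rip} with $\delta\le1/28$, let $0<\eta<1$, and let $v_0$ be uniform on the unit sphere.
With probability at least $1-\eta$, Algorithm~\ref{alg:als} is well defined and, for all $t\ge1$,
\[
\tan\angle(u_t,\ustar)\le\frac{\sqrt{n_2}}{\eta}\,(28\delta)^{2t-1},\qquad
\tan\angle(v_t,\vstar)\le\frac{\sqrt{n_2}}{\eta}\,(28\delta)^{2t}.
\]
\end{proposition}

We add two comments.
First, the factor $\log^4n_2$ in \eqref{eq:m} serves only to produce the denominator in \eqref{eq:t}.
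Section~\ref{sec:finish} shows that for every $m\ge2Cn$, with the same probability, \eqref{eq:accuracy} holds for all
\begin{equation}\label{eq:tradeoff}
t\ge\frac{3\log(n_2/\varepsilon)}{\log\big(m/(Cn)\big)}.
\end{equation}
This order of $m$ is optimal, because $\Xstar$ has $n_1+n_2-1$ free parameters.

Second, we assume no lower bound on the initial overlap.
The argument in \cite[Section~6.2]{LS} works on the event $|\ip{v_0,\vstar}|\ge\norm{\vstar}/(2\sqrt{n_2\log n_2})$.
The complement of this event has probability of order $(\log n_2)^{-1/2}$, rather than $O(1/n_2)$ as stated there.
The proof below does attain the probability asserted in \cite[Theorem~1]{LS}.

\section{Related Work and Discussion}

We discuss only the work closest to our argument. A broad account of non-convex matrix recovery is given in \cite{chi}.

\textbf{Non-convex gradient descent:}
Chen, Chi, Fan, and Ma \cite{chen} used auxiliary sequences to analyze randomly initialized gradient descent for phase retrieval, and their construction inspired that of \cite{LS}.
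For symmetric matrix sensing, gradient descent from a sufficiently small initialization has been analyzed under the RIP \cite{li,stoger}.

\textbf{Alternating Least Squares:}
The view of ALS as a perturbed power method is due to Jain, Netrapalli, and Sanghavi \cite{jain}.
They bound the \emph{size} of the perturbation, as does \cite[Lemma~9]{LS}, and part (i) of our Lemma~\ref{lem:cone} is a version of that bound.
What we add is a global bound on its \emph{Lipschitz constant}.
Chandrasekher, Lou, and Pananjady \cite{clp} obtain sharp rates from a random initialization for rank-one measurement matrices, using fresh samples in every step.
We know of no earlier proof of Theorem~\ref{thm:main} besides that of \cite{LS}.

\textbf{Coupled trajectories:}
Jin, Ge, Netrapalli, Kakade, and Jordan \cite{jin} showed that the region near a saddle point in which gradient descent stalls is thin, by comparing two starting points that differ along the escape direction.
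We borrow this idea.
The induction in Lemma~\ref{lem:cone}(ii) is the invariant cone argument from the proof of the stable manifold theorem \cite[Section~6.2]{katok}. That theorem also underlies the qualitative saddle avoidance results of \cite{leesaddle}.
In \cite{jin,leesaddle} these tools are applied near a saddle point.
For rescaled ALS a single cone works on the whole space, so the randomness of $v_0$ suffices for the entire run.

\section{Proof ideas and the rescaled sequence}

\subsection{Notation}

Multiplying $\Xstar$ by a positive number does not change $u_t$ or $v_t$, so we take $\norm{\ustar}=\norm{\vstar}=1$.
The index $k$ counts half-iterations.
The signal direction at step $k$ is $z_k:=\vstar$ for even $k$ and $z_k:=\ustar$ for odd $k$.

\subsection{First-order necessary conditions}

For a unit vector $w\in\R^{n_2}$, the normal equation of $\min_u\norm{y-\cA(uw^\top)}^2$ is $H_wu=Mw$, where
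\[
H_wu:=\big[\cA^*\cA(uw^\top)\big]w=u+\cE(uw^\top)w,\qquad M:=\cA^*(y)=\Xstar+\cE(\Xstar).
\]
Assume \eqref{eq:rip} with $\delta<1$. Then, for unit vectors $w$ and $w'$,
\begin{equation}\label{eq:three}
\norm{M-\Xstar}\le\delta,\qquad\norm{H_w-I}\le\delta,\qquad\norm{H_w-H_{w'}}\le2\delta\norm{w-w'}.
\end{equation}
The last bound holds because $(H_w-H_{w'})u=\cE\big(u(w-w')^\top\big)w+\cE\big(u{w'}^\top\big)(w-w')$.
In particular, $H_w$ is invertible with $\norm{H_w^{-1}}\le1/(1-\delta)$, and the unique minimizer is $H_w^{-1}Mw$.

\subsection{The rescaled sequence}

We extend the least-squares step from the sphere to all of $\R^{n_2}$ so that it is positively homogeneous of degree one:
\[
F(v):=H_w^{-1}Mv,\qquad\text{where }v=\norm v\,w\text{ and }\norm w=1.
\]
For $v=0$, any unit vector $w$ may be used, and $F(0)=0$.
Let $G:\R^{n_1}\to\R^{n_2}$ be the same map for the transposed problem, with matrices $A_i^\top$ and signal $\Xstar^\top$.
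That problem has the same data $y$ and also satisfies \eqref{eq:rip}.
Given $x_0\in\R^{n_2}$, define
\begin{equation}\label{eq:x}
x_{2t+1}:=F(x_{2t}),\qquad x_{2t+2}:=G(x_{2t+1}),\qquad t\ge0.
\end{equation}
If no $x_k$ vanishes and $v_0=x_0/\norm{x_0}$, then by homogeneity Algorithm~\ref{alg:als} is well defined and
\begin{equation}\label{eq:same}
u_t=\frac{x_{2t-1}}{\norm{x_{2t-1}}},\qquad v_t=\frac{x_{2t}}{\norm{x_{2t}}},\qquad t\ge1.
\end{equation}
We split $x_k=\lambda_kz_k+x_k^\perp$, where $\lambda_k:=\ip{x_k,z_k}$.

\subsection{From the population loss to finite samples}

In the population case $\cE=0$ we have $F(v)=\Xstar v$.
Then \eqref{eq:x} is the power method, with $\lambda_k=\lambda_0$ and $x_k^\perp=0$ for $k\ge1$.
With finitely many samples $x_k^\perp$ still decays geometrically, but the errors may cancel the small coefficient $\lambda_0$.
We do not try to exclude this for a given $x_0$.
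Instead, we fix $x_0^\perp$, regard $\lambda_k$ as a function of $\lambda_0$, and show that this function can be close to zero only on a short interval.
The position of the interval depends on $\cA$ in a complicated way, but only its length matters.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Concentration inequality}

The distribution of $\cA$ enters only through the following standard fact (compare \cite[Theorem~2.3]{candes}).
A proof is included in Appendix~\ref{app:rip}.

\begin{lemma}\label{lem:rip}
If $\cA$ is Gaussian, $0<\delta\le1$, and $m\ge400\,\delta^{-2}n$, then \eqref{eq:rip} holds with probability at least $1-4e^{-n}$.
\end{lemma}

\subsection{Deterministic estimates}

In this subsection $\cA$ satisfies \eqref{eq:rip} with $\delta\le1/28$.

\begin{lemma}\label{lem:lip}
We have $F(s\vstar)=s\ustar$ for all $s\in\R$, and
\begin{equation}\label{eq:lip}
\norm{F(v)-F(v')-\Xstar(v-v')}\le7\delta\norm{v-v'}\qquad\text{for all }v,v'\in\R^{n_2}.
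\end{equation}
The same holds for $G$, with $\ustar$ and $\vstar$ interchanged and $\Xstar^\top$ in place of $\Xstar$.
\end{lemma}

\begin{proof}
The first claim follows from $H_{\pm\vstar}\ustar=[\cA^*\cA(\Xstar)]\vstar=M\vstar$.
For the second, write $v=\norm v\,w$ and $v'=\norm{v'}\,w'$ with unit vectors $w,w'$.
Since $\norm{v'}(w-w')=(\norm{v'}-\norm v)w+(v-v')$, we have
\begin{equation}\label{eq:unit}
\norm{v'}\,\norm{w-w'}\le2\norm{v-v'}.
\end{equation}
Now
\[
F(v)-F(v')-\Xstar(v-v')=H_w^{-1}(M-H_w\Xstar)(v-v')+H_w^{-1}(H_{w'}-H_w)H_{w'}^{-1}Mv'.
\]
By \eqref{eq:three}, $\norm{M-H_w\Xstar}\le2\delta$ and $\norm M\le1+\delta$.
So the norm of the right-hand side is at most
\[
\frac{2\delta}{1-\delta}\norm{v-v'}+\frac{2\delta(1+\delta)}{(1-\delta)^2}\norm{w-w'}\,\norm{v'}
\overset{\eqref{eq:unit}}{\le}\frac{(6+2\delta)\,\delta}{(1-\delta)^2}\norm{v-v'}\le7\delta\norm{v-v'}.
\]
Applying this to the transposed problem gives the claims for $G$.
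\end{proof}

\begin{lemma}\label{lem:cone}
Let $(x_k)$ and $(x_k')$ be two sequences generated by \eqref{eq:x}, with coefficients $\lambda_k$ and $\lambda_k'$ along $z_k$. For all $k\ge0$:
\begin{itemize}
\item[(i)] $\norm{x_k^\perp}\le(7\delta)^k\norm{x_0^\perp}$;
\item[(ii)] if $x_0-x_0'$ is a multiple of $\vstar$, then $|\lambda_k-\lambda_k'|\ge2^{-k}|\lambda_0-\lambda_0'|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Lemma~\ref{lem:lip}, applied to the points $x_k$ and $\lambda_kz_k$, gives
\[
\norm{x_{k+1}^\perp}\le\norm{x_{k+1}-\lambda_kz_{k+1}}\le7\delta\norm{x_k^\perp}.
\]
(ii) Put $p_k:=|\lambda_k-\lambda_k'|$ and $q_k:=\norm{x_k^\perp-(x_k')^\perp}$.
Suppose that $q_k\le p_k$, which is true for $k=0$.
Lemma~\ref{lem:lip}, applied to the points $x_k$ and $x_k'$, gives
\[
\norm{x_{k+1}-x_{k+1}'-(\lambda_k-\lambda_k')z_{k+1}}\le7\delta(p_k+q_k)\le p_k/2.
\]
Taking components orthogonal and parallel to $z_{k+1}$, we get $q_{k+1}\le p_k/2\le p_{k+1}$.
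The claim follows by induction.
\end{proof}

\subsection{Random initialization}\label{sec:random}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We may take $v_0=x_0/\norm{x_0}$ with $x_0\sim\mathcal N(0,I_{n_2})$.
Then $\lambda_0$ is standard normal and independent of $x_0^\perp$, and $\rho:=\norm{x_0^\perp}/\sqrt{n_2}$ satisfies $\E\rho\le1$.
For $k\ge1$, consider the event
\[
B_k:=\big\{|\lambda_k|\le4^{-k}\eta\rho\big\}.
\]
Fix $x_0^\perp$.
By Lemma~\ref{lem:cone}(ii), any two values of $\lambda_0$ for which $B_k$ occurs differ by at most $2^k\cdot2\cdot4^{-k}\eta\rho$.
The standard normal density is less than $1/2$, so $\Prob(B_k\mid x_0^\perp)\le2^{-k}\eta\rho$.
Taking expectations and summing over $k\ge1$ gives $\Prob\big(\bigcup_kB_k\big)\le\eta$.

If no $B_k$ occurs, then $\lambda_k\ne0$ for all $k\ge1$, and Lemma~\ref{lem:cone}(i) yields
\[
\tan\angle(x_k,z_k)=\frac{\norm{x_k^\perp}}{|\lambda_k|}\le\frac{(7\delta)^k\sqrt{n_2}\,\rho}{|\lambda_k|}\le\frac{\sqrt{n_2}}{\eta}\,(28\delta)^k.
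\]
In view of \eqref{eq:same}, this is the assertion.
\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:main}}\label{sec:finish}

Let $C:=400\cdot28^2$ and $\kappa:=m/(Cn)$, and suppose that $\kappa>1$.
Apply Lemma~\ref{lem:rip} with $\delta=1/(28\sqrt\kappa)$.
Then, conditionally on $\cA$, apply Proposition~\ref{prop:main} with $\eta=1/n_2$.
Outside an event of probability at most $4e^{-n}+1/n_2\le2/n_2$, we obtain for all $t\ge1$
\begin{equation}\label{eq:final}
\max\{\sin\angle(u_t,\ustar),\ \sin\angle(v_t,\vstar)\}\le n_2^{3/2}\kappa^{-(2t-1)/2}\le n_2^{3/2}\kappa^{-t/2}.
\end{equation}
For $\varepsilon\ge1$, inequality \eqref{eq:accuracy} is trivial.
For $\varepsilon<1$ and $t\ge3\log(n_2/\varepsilon)/\log\kappa$, the right-hand side of \eqref{eq:final} is at most $\varepsilon^{3/2}\le\varepsilon$.
This proves that \eqref{eq:tradeoff} suffices.
Under \eqref{eq:m} we have $\log\kappa\ge4\log\log n_2>0$, so \eqref{eq:t} implies \eqref{eq:tradeoff}, and Theorem~\ref{thm:main} follows.\qed

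\section{Discussion}

For a rank-one signal, the fast convergence of randomly initialized ALS follows from restricted isometry together with the anti-concentration of one coordinate of the starting point.
Proposition~\ref{prop:main} therefore covers every ensemble with a small rank-two RIP constant, whether or not its entries are independent.
The signal may even depend on $\cA$, as long as $v_0$ is drawn independently of both.

The proof does not cover signals of higher rank.
There the normalization of $v$ becomes the orthonormalization of a matrix, and the analogue of \eqref{eq:unit} involves the condition number of that matrix.
Models without the RIP, such as matrix completion, would also need further ideas.

\appendix

\section{Proof of the concentration inequality}\label{app:rip}

We prove Lemma~\ref{lem:rip} by the usual net argument, which rests on two textbook facts.
\begin{itemize}
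\item For $0<s<1$ we have $\Prob(|\chi_m^2/m-1|\ge s)\le2e^{-ms^2/8}$ \cite[Example~2.11]{wainwright}.
\item The unit sphere of $\R^N$ has a $\frac18$-net with at most $17^N$ points \cite[Corollary~4.2.13]{vershynin}.
\end{itemize}
The best constant in \eqref{eq:rip} is
\[
S:=\max\big|\ip{\cE(ab^\top),cd^\top}_F\big|,
\]
where the maximum runs over unit vectors $a,c\in\R^{n_1}$ and $b,d\in\R^{n_2}$.
For such vectors put $Z_\pm:=ab^\top\pm cd^\top$. Since $\cE$ is self-adjoint,
\begin{equation}\label{eq:polar}
4\ip{\cE(ab^\top),cd^\top}_F=\ip{\cE(Z_+),Z_+}_F-\ip{\cE(Z_-),Z_-}_F,\qquad\norm{Z_+}_F^2+\norm{Z_-}_F^2=4.
\end{equation}
As $\ip{\cE(Z),Z}_F=\norm{\cA(Z)}^2-\norm Z_F^2$, this shows in passing that the rank-two RIP implies \eqref{eq:rip}.

For Gaussian $\cA$ and fixed $Z$, the variable $\ip{\cE(Z),Z}_F$ is distributed as $(\chi_m^2/m-1)\norm Z_F^2$.
By \eqref{eq:polar}, each fixed quadruple of unit vectors therefore satisfies $|\ip{\cE(ab^\top),cd^\top}_F|\le\delta/2$ with probability at least $1-4e^{-m\delta^2/32}$.
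This bound holds for all quadruples from $\frac18$-nets of the two spheres, except with probability at most
\[
4\cdot17^{4n}e^{-m\delta^2/32}\le4e^{(4\log17-12.5)n}\le4e^{-n}.
\]
On that event, take a quadruple attaining $S$ and replace its four vectors by nearest net points, one at a time.
By multilinearity, each replacement changes the value by at most $S/8$.
Hence $S\le\delta/2+S/2$, that is, $S\le\delta$.\qed

\end{document}
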